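# Kernelled Quasidifferentials of Max-Min Functions and Matroid Ports

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which max-min combinations of differentiable functions are kernelled, in the sense of Zhang, Xia, Gao and Wang, at a point where the functions take a common value and have affinely independent gradients. The combination is kernelled if and only if its family of index sets is a matroid port. In that case two matroid base polytopes give a minimal quasidifferential that has the least width in every direction, and the quasi-kernel is explicit. For every other family, the subderivative of the max-min combination of the coordinates exceeds the support function of the sub-kernel by a factor of at least 3/2 in some nonnegative direction. This constant is sharp, and the factor can grow linearly with the number of functions. An example with five functions shows that the quasi-kernel may be a quasidifferential without the function being kernelled.

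*Keywords:* Quasidifferential, quasi-kernel, max-min function, minimal pair, matroid port

*Mathematics Subject Classification:* 49J52, 52B40, 05B35

## 1. Introduction

A function $f$ that is quasidifferentiable at $x\in\mathbf R^n$, in the sense of Demyanov and Rubinov [5], has infinitely many quasidifferentials there. They form the class $\mathcal Df(x)$ of pairs $[\underline\partial f(x),\overline\partial f(x)]$ of nonempty compact convex sets with
$$f'(x;\cdot)=\delta^*(\cdot\,|\,\underline\partial f(x))-\delta^*(\cdot\,|-\overline\partial f(x)),$$
where $\delta^*$ denotes the support function. To obtain objects that depend on $f$ alone, Zhang, Xia, Gao and Wang (2002), continuing work of Xia (1987), use the sub- and super-derivatives
$$\underline f'(x;\cdot)=\inf_{\mathcal Df(x)}\delta^*(\cdot\,|\,\underline\partial f(x)+\overline\partial f(x)),\qquad \overline f'(x;\cdot)=\inf_{\mathcal Df(x)}\delta^*(\cdot\,|\,\overline\partial f(x)-\overline\partial f(x))\tag{1}$$
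and the quasi-kernel $[\underline S,\overline S]$, where
$$\underline S=\bigcap_{\mathcal Df(x)}(\underline\partial f(x)+\overline\partial f(x)),\qquad \overline S=\bigcap_{\mathcal Df(x)}(\overline\partial f(x)-\overline\partial f(x)),$$
see [15] and [16]. As in [16, Def. 2.1], we call $f$ *kernelled* at $x$ if
$$\underline f'(x;\cdot)=\delta^*(\cdot\,|\,\underline S),\qquad \overline f'(x;\cdot)=\delta^*(\cdot\,|\,\overline S).\tag{2}$$
The quasi-kernel is then a canonical member of $\mathcal Df(x)$.

Convex and concave functions are kernelled. For $n\le2$, Gao showed that a minimal quasidifferential satisfies
$$\underline S=\underline\partial f(x)+\overline\partial f(x),\qquad \overline S=\overline\partial f(x)-\overline\partial f(x),\tag{3}$$
which implies (2), see [16, Sec. 1]. For general $n$, Theorem 2.3 of [16] gives a sufficient condition in terms of sequences of quasidifferentials. Lin, Xiao, Xia and Pang (2014) study an adjoint version of the notion [9]. A maximum rule is listed without proof as Rule 5 in [16]. If it held for the full class $\mathcal Df(x)$, every max-min combination of differentiable functions would be kernelled.

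We find out how much of this last statement is true in general position. Let $E$ be a finite set. A *monotone family* $\Gamma$ on $E$ is a family of subsets that is closed under taking supersets, contains $E$ and does not contain $\emptyset$. We consider
$$f=\max_{X\in\Gamma}\ \min_{i\in X}f_i\tag{4}$$
under the following assumption.

**(A)** The functions $f_i$, $i\in E$, are differentiable at $x$, have the same value there, and have affinely independent gradients there. Every index belongs to a minimal member of $\Gamma$.

The last requirement only discards redundant functions. Max-min forms describe the continuous selections studied by Bartels, Kuntz and Scholtes (1995), see [1]. Grzybowski, Pallaschke and Urbański (2000) found minimal pairs for all 166 selections of four linear functions in general position, see [7].

Our main result is that, under (A), the function (4) is kernelled at $x$ if and only if $\Gamma$ is a *matroid port*. This means that, for some matroid on $E$ and one further element $s$, the members of $\Gamma$ are the subsets of $E$ that span $s$. For ports we prove (3) in every dimension, with an explicit quasidifferential.

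Ports go back to Lehman (1964), and Seymour (1976) found their forbidden minors, see [8] and [14]. The closest earlier results belong to the theory of secret sharing. Brickell and Davenport (1991) showed that ideal schemes exist only for ports [3]. Martí-Farré and Padró (2010) derived from Seymour's theorem a gap of 3/2 for all other families [11], and our use of that theorem follows theirs. For ports, Beimel and Livne (2008) bounded the entropy of sets of shares in terms of the rank [2]. These arguments concern submodular set functions, which correspond to very special polytopes. The infima in (1) run over arbitrary compact convex sets, and we have to evaluate them in every real direction.

In Sec. 2, a lower and an upper estimate for super-derivatives are given. In Sec. 3, the super-derivative of a port is computed. In Sec. 4, the characterization is proved. In Sec. 5, we measure the failure of (2) for the other families. In Sec. 6, we show that (2) is strictly stronger than $[\underline S,\overline S]\in\mathcal Df(x)$, and that the characterization does not extend to this weaker property.

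## 2. Sub- and Super-Derivatives

A *PL function* is a continuous, positively homogeneous, piecewise linear function. A *decomposition* of a PL function $\varphi$ is a pair $(p,q)$ of finite sublinear functions, not necessarily PL, with $\varphi=p-q$. Decompositions always exist [1]. For $\varphi$ at the origin, the functions (1) are
$$\underline\varphi(d)=\inf_{(p,q)}\{p(d)+q(-d)\},\qquad \overline\varphi(d)=\inf_{(p,q)}\{q(d)+q(-d)\}.$$
The function $\overline\varphi$ is even and nonnegative. It is subadditive in $\varphi$ and does not change when a linear function is added to $\varphi$. Moreover,
$$\underline\varphi=\varphi+\overline\varphi,\qquad \overline\varphi(d)\ge-\varphi(d)-\varphi(-d),\tag{5}$$
where the inequality comes from $p(d)+p(-d)\ge0$.

We have $\underline S=\{v\mid\langle v,\cdot\rangle\le\underline\varphi\}$. Thus $\delta^*(\cdot\,|\,\underline S)$ lies below $\underline\varphi$ and above every sublinear minorant of $\underline\varphi$. The same holds for $\overline S$ and $\overline\varphi$.

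We call $\varphi_z=\varphi'(z;\cdot)$ the *local function* of $\varphi$ at $z$.

**Lemma 2.1.** *Let $\varphi$ be a PL function. Then $\underline\varphi\ge\underline{\varphi_z}$ and $\overline\varphi\ge\overline{\varphi_z}$ for every $z$. If $z_1,\dots,z_l$ are distinct points of a line with direction $d$, then*
$$\overline\varphi(d)\ge\sum_{k=1}^l\overline{\varphi_{z_k}}(d).$$

**Proof.** If $(p,q)$ decomposes $\varphi$, then $(p_z,q_z)$ decomposes $\varphi_z$, and $p_z\le p$, $q_z\le q$. This gives the first assertion. On the line, $q$ is a convex function with slopes in $[-q(-d),q(d)]$. Its slope jumps at $z_k$ by $q_{z_k}(d)+q_{z_k}(-d)\ge\overline{\varphi_{z_k}}(d)$. The jumps add up to at most $q(d)+q(-d)$. □

We say that $\psi$ has *slope $\lambda$ along $d$* if $\psi(y+td)=\psi(y)+\lambda t$ for all $y$ and all real $t$. We write $t_+=\max\{t,0\}$.

**Lemma 2.2.** *Let $d\neq0$ and $\varphi=\psi_0+\sum_{k=1}^l c_k(\psi_k)_+$, where all $\psi_k$ are PL. Suppose that $\psi_0$ has some slope along $d$, and that $\psi_1,\dots,\psi_l$ have slope $1$. Then $\overline\varphi(d)\le\sum_{c_k<0}|c_k|$.*

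**Proof.** A PL function $\psi$ of slope $\lambda$ is the sum of a linear function and a PL function on the quotient by $\mathbf Rd$. So it has a decomposition with $p(\pm d)=\pm\lambda$ and $q(\pm d)=0$. In particular $\overline\psi(d)=0$. For $\lambda=1$, the identity $\psi_+=\max\{p,q\}-q$ gives $\overline{\psi_+}(d)=0$ and $\overline{-\psi_+}(d)\le1$. Now use subadditivity. □

For a monotone family $\Gamma$ on $E$, put
$$F(y)=F_\Gamma(y)=\max_{X\in\Gamma}\min_{i\in X}y_i,\qquad y\in\mathbf R^E.$$
Let $1_X$ be the indicator vector of $X$, and let $e_i=1_{\{i\}}$. Under (A) we have $f'(x;d)=F(Ld)$, where $Ld=(\langle\nabla f_i(x),d\rangle)_{i\in E}$.

**Lemma 2.3.** *(a) If $G$ is PL and $T$ is a surjective linear map, then $\overline{G\circ T}=\overline G\circ T$.*

*(b) The function $\overline F$ is invariant under translations along $1_E$.*

*(c) Under (A), $\overline f'(x;\cdot)=\overline F\circ L$ and $\underline f'(x;\cdot)=\underline F\circ L$. Moreover, $\underline f'(x;\cdot)$ is sublinear if and only if $\underline F$ is.*

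**Proof.** Composing decompositions of $G$ with $T$ gives "$\le$" in (a), with equality when $Td=0$. If $Td\ne0$, choose a linear right inverse $R$ of $T$ with $RTd=d$. Composing decompositions of $G\circ T$ with $R$ gives "$\ge$".

Fix $k\in E$ and put $\pi y=(y_i-y_k)_{i\ne k}$. Then $F(y)=y_k+G(\pi y)$ for a PL function $G$. The map $\pi$ is surjective, and so is $\pi L$ under (A). Hence $\overline F=\overline G\circ\pi$ and $\overline f'(x;\cdot)=\overline G\circ\pi L$. By (5), this proves (b) and (c), since each of the two subderivatives is sublinear exactly when $\underline G$ is. □

By part (a), variables that do not occur in a function may be ignored. A function of only some of the variables is evaluated at the corresponding part of $d$.

Let $U,V\subset E$ be disjoint, with $U\notin\Gamma$ and $E\setminus V\in\Gamma$. The *minor* obtained by contracting $U$ and deleting $V$ is
$$\Gamma'=\{X\subseteq E\setminus(U\cup V)\mid X\cup U\in\Gamma\}.$$
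We also call $F_{\Gamma'}$ a minor of $F$. The local function $F_z$ is the minor with $U=\{i\mid z_i>F(z)\}$ and $V=\{i\mid z_i<F(z)\}$. Every minor arises in this way, from $z=1_U-1_V$. By Lemma 2.1, passing to a minor increases neither $\underline F$ nor $\overline F$.

## 3. Matroid Ports

We use the notation of Oxley [12], and write $X+s$ for $X\cup\{s\}$.

**Definition 3.1.** Let $M$ be a matroid on $E+s$ in which $s$ is neither a loop nor a coloop. The *port* of $M$ at $s$ is $\Gamma=\{X\subseteq E\mid s\in\operatorname{cl}X\}$, and $F_\Gamma$ is its *port function*.

The minimal members of the port are the sets $C\setminus\{s\}$, where $C$ is a circuit through $s$. Hence every index lies in a minimal member exactly when $M$ is connected.

For a matroid $N$, let
$$h_N(y)=\max\Big\{\sum_{i\in B}y_i\ \Big|\ B\text{ is a basis of }N\Big\},\qquad w_N(y)=h_N(y)+h_N(-y).$$
These are the support function and the width function of the base polytope. An *order cone* is a closed cone given by one ordering of the coordinates. By the greedy algorithm, $h_N$ is linear on each order cone, and $h_N(1_X)$ is the rank of $X$. The ranks of $X$ in $M\setminus s$ and in $M/s$ differ by $1$ if $X\in\Gamma$, and are equal otherwise. Therefore the port function is
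$$F=h_{M\setminus s}-h_{M/s}.\tag{6}$$

The two terms in (6) usually have many common kinks, which cancel in $F$. Nevertheless, no decomposition improves on (6) in any direction.

**Theorem 3.2.** *If $M$ is a connected matroid on $E+s$, $E\ne\emptyset$, with port function $F$, then $\overline F=w_{M/s}$.*

**Proof.** By (6), $\overline F\le w_{M/s}$. We prove the reverse inequality by induction on $|E|$. For $|E|=1$ the right side is zero, so let $|E|\ge2$.

Each decomposition is continuous, so it suffices to treat vectors $d$ with distinct coordinates. Both sides are invariant along $1_E$, so we may assume $F(d)=0$. There is then exactly one index $c$ with $d_c=0$. Put $H=\{i\mid d_i>0\}$ and $K=\{i\mid d_i<0\}$.

*Step 1. We may assume that*
$$c\in\operatorname{cl}(H+s)\quad\text{and}\quad c\in\operatorname{cl}(K+s).\tag{7}$$
Since $h_{N^*}(y)=\sum_iy_i+h_N(-y)$, formula (6) shows that the dual matroid $M^*$ has port function $F^*(y)=-F(-y)$. Hence
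$$\overline{F^*}(d)=\overline F(d)+F(d)+F(-d),$$
$$w_{M^*/s}(d)=w_{M\setminus s}(d)=w_{M/s}(d)+F(d)+F(-d).$$
So the assertions for $(M,d)$ and for $(M^*,-d)$ are equivalent.

From $F(d)=0$ we get $s\in\operatorname{cl}(H+c)\setminus\operatorname{cl}H$. The exchange property gives $c\in\operatorname{cl}(H+s)$. The same argument for $(M^*,-d)$ gives $c\in\operatorname{cl}^*(K+s)$.

The sets $K$, $H+s$ and $\{c\}$ partition the ground set. Hence either $c\in\operatorname{cl}K$ or $c\in\operatorname{cl}^*(H+s)$, see [12, Sec. 2.1]. In the first case (7) holds for $(M,d)$, and in the second it holds for $(M^*,-d)$.

By (7), the greedy algorithm in $M/s$ rejects $c$ both for $d$ and for $-d$. Thus
$$w_{M/s}(d)=w_{M/s\setminus c}(d).\tag{8}$$
If $M\setminus c$ is connected, its port function is a minor of $F$, and the induction hypothesis together with (8) finishes the proof. From now on let $M\setminus c$ be disconnected.

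*Step 2. The function $F$ splits at $c$.* Let $R+s$ be the component of $M\setminus c$ containing $s$, and let $T\ne\emptyset$ be the union of the other components. Put $M_0=M/T$ and $M_1=M/(R+s)$.

We use the standard decomposition theorem for series connections [12, Sec. 7.1]. It states that $M_0$ and $M_1$ are connected and that $M$ is their series connection at $c$. That is, the circuits of $M$ are the circuits of $M_0$ or $M_1$ that avoid $c$, and the unions $C_0\cup C_1$, where $C_k$ is a circuit of $M_k$ through $c$. In particular,
$$M\setminus c=(M_0\setminus c)\oplus(M_1\setminus c).\tag{9}$$

Let $F_0$ be the port function of $M_0$ at $s$, and let $G$ be that of $M_1$ at $c$. Both have fewer than $|E|$ variables. The description of the circuits gives
$$F(y)=F_0\big(y_R,F_1(y_c,y_T)\big),\qquad F_1(y_c,y_T)=\min\{y_c,G(y_T)\}.$$
By (7), some circuit through $c$ lies in $H+s+c$, and another lies in $K+s+c$. Their parts in $M_1$ show that
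$$\alpha:=G(d_T)>0,\qquad \beta:=G(-d_T)>0.$$

*Step 3. Two lines give the estimate.* In the coordinates $(y_R,y_c,y_T)$, consider the line
$$z(t)=(td_R,\ 0,\ (t-1)d_T),$$
which has direction $d$. Near $z(0)$ we have $F_1=y_c$, because $\beta>0$. So $F_{z(0)}=F_0$.

Next, $F_0(d_R,0)=F(d)=0$, and no coordinate of $d_R$ vanishes. Since $F_0$ is continuous and always equals one of its arguments, it equals its last argument near $(d_R,0)$. So $F_{z(1)}=F_1$. Lemma 2.1 yields
$$\overline F(d)\ge\overline{F_0}(d)+\overline{F_1}(d).$$

Now restrict $F_1$ to the line $(y_c,y_T)=(1,td_T)$. The local function at $t=0$ is $G$. The slope of the restriction drops by $\beta$ at $t=-1/\beta$ and by $\alpha$ at $t=1/\alpha$. By Lemma 2.1, (5), the induction hypothesis and (6) for $M_1$,
$$\overline{F_1}(d)\ge w_{M_1/c}(d)+\alpha+\beta=w_{M_1\setminus c}(d).$$

Up to translation, the base polytope of a deletion is a face of the original base polytope. Hence, again by induction, $\overline{F_0}(d)=w_{M_0/s}(d)\ge w_{M_0/s\setminus c}(d)$. Adding the two estimates and using (9) and (8), we obtain
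$$\overline F(d)\ge w_{M_0/s\setminus c}(d)+w_{M_1\setminus c}(d)=w_{M/s\setminus c}(d)=w_{M/s}(d).\qquad\square$$

**Corollary 3.3.** *Assume (A), and let $\Gamma$ be the port of $M$ at $s$. Then*
$$\underline\partial f(x)=\operatorname{co}\Big\{\sum_{i\in B}\nabla f_i(x)\ \Big|\ B\text{ is a basis of }M\setminus s\Big\},$$
$$\overline\partial f(x)=-\operatorname{co}\Big\{\sum_{i\in B}\nabla f_i(x)\ \Big|\ B\text{ is a basis of }M/s\Big\}$$
*form a quasidifferential of (4) that is minimal under inclusion. It attains both infima in (1) in every direction, and it satisfies (3).*

**Proof.** This pair corresponds to the decomposition $p=h_{M\setminus s}\circ L$, $q=h_{M/s}\circ L$. It attains the infima by Theorem 3.2 and Lemma 2.3, and (3) follows. If another decomposition has $\tilde q\le q$, then $\tilde q(d)+\tilde q(-d)\ge q(d)+q(-d)$ forces $\tilde q=q$. □

Uniform matroids give the $k$-th largest of the $f_i$. Series-parallel matroids give the max-min expressions in which each $f_i$ occurs once. Graphic matroids give the largest bottleneck value of a path between two terminals in an undirected network with edge capacities $f_i$. All these functions are therefore kernelled under (A).

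## 4. Kernelled Max-Min Functions

**Lemma 4.1.** *For every monotone family and every $i\in E$, we have $\overline F(\pm e_i)\le1$ and $\underline F(\pm e_i)\le1$.*

**Proof.** Let $a\le b$ be the values of $F(y)$ with $y_i$ replaced by $-\infty$ and by $+\infty$. Each is either a PL function of the other variables or identically infinite. We have $b\equiv+\infty$ exactly when $\{i\}\in\Gamma$, and
$$F=\max\{a,y_i\}-(y_i-b)_+.$$
The first term is $a+(y_i-a)_+$ or $y_i$. Lemma 2.2 gives $\overline F(e_i)\le1$, and $\overline F(e_i)=0$ if $\{i\}\in\Gamma$. Now $F(e_i)$ equals $1$ if $\{i\}\in\Gamma$ and $0$ otherwise, while $F(-e_i)\le0$. The claim follows from (5). □

The next lemma is Seymour's theorem [14], see also [11]. Sets are written without braces.

**Lemma 4.2.** *A monotone family is a matroid port if and only if it has no minor isomorphic to a family whose minimal members are one of*
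$$P_4=\{12,23,34\},\qquad Q_4=\{12,23,24,34\},\qquad Q_4^*=\{23,24,134\},$$
$$J_l=\{01,02,\dots,0l,\ 12\cdots l\},\quad l\ge3.$$

**Lemma 4.3.** *If $\Gamma$ is not a matroid port, then $\underline F(e_i+e_j)\ge3$ for some $i\ne j$.*

**Proof.** By Lemmas 2.1 and 4.2, we may assume that $\Gamma$ is one of the forbidden families. Take $(i,j,k)=(2,3,1)$ for $P_4$ and $Q_4$, $(2,3,4)$ for $Q_4^*$, and $(0,1,2)$ for $J_l$. In each case
$$\{i,j\},\ \{i,k\},\ E\setminus\{i\}\in\Gamma,\qquad \{i\},\ \{j,k\},\ E\setminus\{i,j\}\notin\Gamma.$$
Put $d=e_i+e_j$ and consider the line $e_k+td$.

The local function at $t=1$ is $\min\{y_i,\max\{y_j,y_k\}\}$. Its minor $\min\{y_i,y_k\}$ takes the values $0$ at $d$ and $-1$ at $-d$.

The local function at $t=0$ is obtained by contracting $k$. Delete $i$ from it. The resulting minor takes the value $0$ at $d$, because $\{j,k\}\notin\Gamma$. It takes the value $-1$ at $-d$, because $E\setminus\{i,j\}\notin\Gamma$.

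By (5), each of the two points contributes at least $1$ in Lemma 2.1. Thus $\overline F(d)\ge2$. Since $F(d)=1$, the claim follows. □

**Theorem 4.4.** *Let $f$ be given by (4), and assume (A). The following are equivalent:*

*(a) $f$ is kernelled at $x$;*

*(b) $\underline f'(x;\cdot)$ is sublinear;*

*(c) some quasidifferential of $f$ at $x$ satisfies (3);*

*(d) $\Gamma$ is a matroid port.*

**Proof.** Corollary 3.3 gives (d)⇒(c). Every quasidifferential satisfies
$$\delta^*(\cdot\,|\,\underline S)\le\underline f'(x;\cdot)\le\delta^*(\cdot\,|\,\underline\partial f(x)+\overline\partial f(x)),$$
and the corresponding inequalities for $\overline f'$. Hence (c)⇒(a), and (a)⇒(b) is immediate. If (b) holds, then $\underline F$ is sublinear by Lemma 2.3. Lemma 4.1 gives $\underline F(e_i+e_j)\le2$ for all $i,j$, and Lemma 4.3 gives (d). □

Of the 166 monotone families on four indices, exactly $12+12+12+4=40$ are not ports, namely the labelled copies of $P_4$, $Q_4$, $Q_4^*$ and $J_3$. The family $P_4$ gives a maximum of three kernelled functions on $\mathbf R^3$ that is not kernelled. So Rule 5 of [16] does not hold for the full class $\mathcal Df(x)$.

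The theorem also extends to any number of functions the nonuniqueness of minimal pairs that was found for four functions in [7].

**Corollary 4.5.** *Assume (A). If $\Gamma$ is not a matroid port, then $f$ has two minimal quasidifferentials at $x$ that are not related by translation.*

**Proof.** Every quasidifferential contains a minimal one [13]. If all minimal ones had the form $[A+v,B-v]$, then $\underline S=A+B$ and $\overline S=B-B$. This contradicts Theorem 4.4. □

We do not know whether the converse of this corollary holds.

## 5. The Gap Between Kernels and Subderivatives

In this section and the next, the kernels are those of $F$ at the origin, and every index lies in a minimal member of $\Gamma$. Each coordinate $y_i$ is then a minor of $F$, so $e_i\in\underline S$. We may therefore define
$$\rho(\Gamma)=\sup\left\{\frac{\underline F(d)}{\delta^*(d\,|\,\underline S)}\ \middle|\ d\ge0,\ d\ne0\right\}.$$

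**Theorem 5.1.** *If $\Gamma$ is a matroid port, then $\rho(\Gamma)=1$. Otherwise $\rho(\Gamma)\ge3/2$. The family $P_4$ has $\rho=3/2$.*

**Proof.** The first assertion follows from Theorem 4.4. Lemma 4.1 gives $\delta^*(e_i+e_j\,|\,\underline S)\le2$, so the second follows from Lemma 4.3.

For $P_4$, let $d_{(1)}\ge\dots\ge d_{(4)}$ be the ordered coordinates of $d$. The function $\sigma(d)=d_{(1)}+d_{(2)}-d_{(4)}$ is sublinear. It suffices to show that $\underline F\le\frac32\sigma$ on the nonnegative orthant and that $\underline F\ge\sigma$ everywhere.

*Upper estimate.* We have $F=\max\{\min\{y_2,\max\{y_1,y_3\}\},\min\{y_3,y_4\}\}$. So adding $\max\{y_1,y_2,y_3\}+\max\{y_3,y_4\}$ makes $F$ convex. Averaging over the symmetry $i\mapsto5-i$ gives a decomposition with
$$2q=\max\{y_1,y_2,y_3\}+\max\{y_3,y_4\}+\max\{y_1,y_2\}+\max\{y_2,y_3,y_4\}.$$
For $d=1_X$ with $|X|=1,2,3,4$, the value $F(d)+q(d)+q(-d)$ is at most $\frac32,3,3,1$, while $\sigma(d)=1,2,2,1$. Both functions are linear on order cones, and the estimate follows.

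*Lower estimate.* We may assume that the coordinates of $d$ are distinct. By symmetry, we may also assume that $d_{(3)}$ is $d_4$ or $d_3$. Deleting and contracting $4$ give port functions whose decompositions (6) are, respectively,
$$\max\{y_1+y_2,\,y_2+y_3\}-\max\{y_1,y_2,y_3\},$$
$$\max\{y_1+y_2,\,y_1+y_3,\,y_2+y_3\}-\max\{y_1,y_2\}.$$
By Theorem 3.2, $\underline F(d)\ge d_i+d_j-d_k$ whenever $\{i,j,k\}=\{1,2,3\}$. This settles the case $d_{(3)}=d_4$.

Let $d_{(3)}=d_3$. Choose a line with direction $d$ that contains a point with $y_1=y_2>y_3$ and a point with $y_4=y_3>y_2$. This is possible because $d_2\ne d_3$. The local functions at these points are $\min\{y_1,y_2\}$ and $\min\{y_3,y_4\}$, so
$$\overline F(d)\ge|d_1-d_2|+|d_3-d_4|.$$
Three cases remain.

- If $d_4>d_3$, then $F(d)=d_3$, and the last estimate gives $\underline F(d)\ge\sigma(d)$.
- If $d_1>d_2>d_3>d_4$, the point of the line with $y_2=y_3$ has local function $\min\{y_2,y_3\}$. It contributes a further $d_2-d_3$. So $\overline F(d)\ge d_1-d_4$, while $F(d)=d_2$.
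- If $d_2>d_1>d_3>d_4$, delete $1$ and apply Theorem 3.2. This gives $\overline F(d)\ge d_2-d_4$, while $F(d)=d_1$.

In each case $\underline F(d)\ge\sigma(d)$. □

The next example combines two ideas from cryptography. One is the chain argument of Csirmaz [4]. The other is that equality can be tested at constant cost in the conditional disclosure model of [6].

**Theorem 5.2.** *For every $N\ge2$ there are a monotone family on $3N$ indices and a vector $d\ge0$ such that*
$$\delta^*(d\,|\,\underline S)\le6,\quad \delta^*(d\,|\,\overline S)\le4,\qquad \underline F(d)\ge N+1,\quad \overline F(d)\ge N.$$
*In particular $\rho(\Gamma)\ge(N+1)/6$. For $N\ge9$ the quasi-kernel is not a quasidifferential.*

**Proof.** Denote the variables by $a_k,b_k,c_k$, $1\le k\le N$. Let $\xi$ be the second largest of the $a_k$, and $\eta$ the second largest of the $b_k$. Put
$$F=\max\Big\{\xi,\ \eta,\ \max_k\min\{a_k,b_k,c_k\}\Big\}.$$
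Let $d^a$ and $d^b$ be the indicator vectors of the first two groups of variables, and let $d=d^a+d^b$. The function $F$ equals $1$ at all three vectors.

Consider the line given by $a_l=b_l=t$ and $c_l=l$ for all $l$. Its local function at $t=k$ has the minor $\min\{a_k,b_k,c_k\}$. Lemma 2.1 and (5) give $\overline F(d)\ge N$.

To estimate $\overline F(d^a)$, put $\gamma_k=(a_k-\xi)_+$ and $\varepsilon_k=(\min\{b_k,c_k\}-\eta)_+$. At each point, at most one $\gamma_k$ and at most one $\varepsilon_k$ are nonzero. Let
$$\gamma=\sum_k\gamma_k,\qquad \varepsilon=\sum_k\varepsilon_k,\qquad \mu=\sum_k\min\{\gamma_k,\varepsilon_k\},\qquad \tau=\xi-\eta.$$
If $\mu=0$, then $F=\eta+\tau_+$. If $\mu>0$, then $\mu=\min\{\gamma,\varepsilon\}$ and
$$F-\eta=\max\{\tau,0,\min\{\tau+\gamma,\varepsilon\}\}=(\tau+\gamma)_+-(\tau+\gamma-\varepsilon)_++(\tau-\varepsilon)_+.$$
In the second case $\{\gamma-\mu,\ \mu-\varepsilon\}=\{0,\ \gamma-\varepsilon\}$. So in both cases
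$$F=\eta+\tau_++(\tau+\gamma)_++(\tau-\varepsilon)_+-(\tau+\gamma-\mu)_+-(\tau-\varepsilon+\mu)_+.$$
Along $d^a$, the function $\tau$ has slope $1$, and $\eta,\gamma,\varepsilon,\mu$ have slope $0$. Lemma 2.2 gives $\overline F(d^a)\le2$, hence $\underline F(d^a)\le3$. The same holds for $d^b$ by symmetry. The bounds for the kernels follow from the sublinearity of support functions.

Finally, $\overline S=-\overline S$. If the quasi-kernel were a quasidifferential, we would have $N\le\delta^*(d\,|\,\overline S-\overline S)\le8$. □

We do not claim that linear growth of $\rho$ is the worst possible.

## 6. On Quasi-Kernels That Are Quasidifferentials

In [16, Sec. 2], condition (2) and the condition $[\underline S,\overline S]\in\mathcal Df(x)$ are used interchangeably. The first implies the second, but the converse fails for max-min functions.

**Theorem 6.1.** *Let $\Gamma$ consist of all subsets of $E=\{1,\dots,5\}$ with at least three elements, except $123$ and $124$. Then the quasi-kernel of $F$ at the origin is a quasidifferential, but $F$ is not kernelled there.*

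**Proof.** Contracting $1$ gives the minimal members $25,34,35,45$, a copy of $Q_4$. So $F$ is not kernelled, by Theorem 4.4. Put $q(d)=d_{(1)}+d_{(2)}-d_{(4)}-d_{(5)}$, with the coordinates in decreasing order. Since $\overline S=-\overline S$, it suffices to prove
$$\delta^*(\cdot\,|\,\overline S)=q,\qquad \delta^*(\cdot\,|\,\underline S)=F+q.\tag{10}$$

*Step 1. The inequalities "$\ge$".* The function $q$ is sublinear. The function $F+q$ is linear on order cones. Its value $u(X)$ at $1_X$ is $\min\{|X|,6-|X|\}$, except that $u(123)=u(124)=2$.

Lowering these two values can destroy the inequality $u(X+i)+u(X+j)\ge u(X)+u(X+i+j)$ only when $|X|=2$. There the left side is at least $4$ and the right side equals $4$. So $u$ is submodular, and $F+q$ is sublinear by Lovász's theorem [10].

It remains to show that $\overline F(d)\ge q(d)$ when $d$ has distinct coordinates. Let $d_c$ be the middle coordinate, normalized to be $0$.

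If $c\in\{1,2\}$, deleting $c$ gives the third largest of the other four variables. If $c\in\{3,4\}$, it gives the minimum of $y_5$ and the median of the other three. Both are port functions with $M/s=U_{2,4}$, and Theorem 3.2 gives the claim.

If $c=5$, then $F(e_5+td)=\min\{1,G(td)\}$, where $G$ is the second largest of $y_1,\dots,y_4$. The local function at $t=0$ is $G$, and $\overline G(d)=d_{(1)}-d_{(5)}$ by Theorem 3.2. At two further points the slope drops by $d_{(2)}$ and by $-d_{(4)}$. Lemma 2.1 and (5) give the claim.

*Step 2. The inequalities "$\le$".* It suffices to check them at the vectors $1_X$ and at $-1_E$, which generate the order cones. We have $\overline F(\pm1_E)=0$, $\underline F(\pm1_E)=\pm1$, and
$$1_X=\sum_{i\in X}e_i=1_E-\sum_{i\notin X}e_i.$$
Lemma 4.1 therefore gives
$$\delta^*(1_X\,|\,\overline S)\le\min\{|X|,5-|X|\}=q(1_X),\qquad \delta^*(1_X\,|\,\underline S)\le\min\{|X|,6-|X|\}.$$
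By the symmetry between $3$ and $4$, only $\delta^*(1_{123}\,|\,\underline S)\le2$ remains. We show below that
$$\overline F(\lambda e_4+e_5)\le\lambda+1\qquad\text{for }\lambda>1.\tag{11}$$
The vector $d_\lambda=1_E-\lambda e_4-e_5$ has $F(d_\lambda)=0$. So (11) gives $\delta^*(d_\lambda\,|\,\underline S)\le\lambda+1$, and the required bound follows as $\lambda\downarrow1$.

*Step 3. Proof of (11).* Let $\alpha=\min\{y_3,\max\{y_1,y_2\}\}$, and let $\beta$ and $\gamma$ be the median and the maximum of $y_1,y_2,y_3$. Then $\alpha\le\beta\le\gamma$ and
$$F=\max\big\{\min\{y_4,\alpha\},\ \min\{y_5,\beta\},\ \min\{y_4,y_5,\gamma\}\big\}.$$
Put $v=(\lambda y_5-y_4)/(\lambda-1)$, so that $y_4=v+\lambda(y_5-v)$. For $r\in\{\alpha,\beta,\gamma\}$, let $r'=v+(r-v)/\lambda$. Along $\lambda e_4+e_5$, the functions $v,r,r'$ have slope $0$, and $y_5$ has slope $1$. With the abbreviation $[r]=(y_5-r)_+$, we claim that
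$$\begin{aligned}F=y_5&+(\lambda-1)\big([\min\{v,\beta'\}]-[\min\{\max\{v,\alpha'\},\gamma'\}]\big)\\&+[\max\{\alpha,\min\{v,\beta'\}\}]-[\min\{\max\{v,\alpha'\},\beta\}]-[\max\{\gamma,\gamma'\}].\end{aligned}$$
To check this, fix $v,\alpha,\beta,\gamma$ and regard both sides as functions of $y_5$. Both equal $y_5$ near $-\infty$, and both have the following breakpoints and slopes.

| Case | Breakpoints | Successive slopes |
|---|---|---|
| $v\le\alpha$ | $v,\alpha',\alpha,\gamma$ | $1,\lambda,0,1,0$ |
| $\alpha\le v\le\beta$ | $\gamma$ | $1,0$ |
| $\beta\le v\le\gamma$ | $\beta,\beta',v,\gamma$ | $1,0,\lambda,1,0$ |
| $\gamma\le v$ | $\beta,\beta',\gamma'$ | $1,0,\lambda,0$ |

The negative coefficients in the formula add up to $-(\lambda+1)$. Lemma 2.2 gives (11), and with it (10). □

## References

[1] S. G. Bartels, L. Kuntz, S. Scholtes: Continuous selections of linear functions and nonsmooth critical point theory, Nonlinear Anal. 24 (1995) 385–407.

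[2] A. Beimel, N. Livne: On matroids and nonideal secret sharing, IEEE Trans. Inform. Theory 54 (2008) 2626–2643.

[3] E. F. Brickell, D. M. Davenport: On the classification of ideal secret sharing schemes, J. Cryptology 4 (1991) 123–134.

[4] L. Csirmaz: The size of a share must be large, J. Cryptology 10 (1997) 223–231.

[5] V. F. Demyanov, A. M. Rubinov: Constructive Nonsmooth Analysis, Peter Lang, Frankfurt am Main (1995).

[6] Y. Gertner, Y. Ishai, E. Kushilevitz, T. Malkin: Protecting data privacy in private information retrieval schemes, J. Comput. System Sci. 60 (2000) 592–629.

[7] J. Grzybowski, D. Pallaschke, R. Urbański: Minimal pairs representing selections of four linear functions in $\mathbf R^3$, J. Convex Analysis 7 (2000) 445–452.

[8] A. Lehman: A solution of the Shannon switching game, J. Soc. Indust. Appl. Math. 12 (1964) 687–725.

[9] S.-D. Lin, F.-M. Xiao, Z.-Q. Xia, L.-P. Pang: Research on adjoint kernelled quasidifferential, Abstr. Appl. Anal. (2014), Article 131482.

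[10] L. Lovász: Submodular functions and convexity, in: Mathematical Programming: The State of the Art, Springer, Berlin (1983) 235–257.

[11] J. Martí-Farré, C. Padró: On secret sharing schemes, matroids and polymatroids, J. Math. Cryptol. 4 (2010) 95–120.

[12] J. Oxley: Matroid Theory, 2nd ed., Oxford University Press, Oxford (2011).

[13] D. Pallaschke, S. Scholtes, R. Urbański: On minimal pairs of compact convex sets, Bull. Polish Acad. Sci. Math. 39 (1991) 1–5.

[14] P. D. Seymour: A forbidden minor characterization of matroid ports, Quart. J. Math. Oxford 27 (1976) 407–413.

[15] Z.-Q. Xia: A note on star-kernel for quasidifferentiable functions, WP-87-66, IIASA, Laxenburg (1987).

[16] L.-W. Zhang, Z.-Q. Xia, Y. Gao, M.-Z. Wang: Star-kernels and star-differentials in quasidifferential analysis, J. Convex Analysis 9 (2002) 139–158.
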